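# The Pareto-front stochastic multi-gradient algorithm and its rate of convergence to the entire front

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto-front stochastic multi-gradient (PF-SMG) algorithm of Liu and Vicente keeps a list of points, takes a few stochastic multi-gradient steps from each of them, and discards whatever is dominated. Gradient noise biases these steps and is usually seen as the price of cheap iterations. We ask whether the list would fill the front faster without the noise, and we prove the opposite.

Consider $m$ strongly convex objectives in $n\ge m$ variables, with a nondegenerate Pareto set, Gaussian gradient noise, and exact dominance tests. With a fixed batch size, PF-SMG approximates the entire front to accuracy $\epsilon$ after generating $\tilde{\mathcal O}(\epsilon^{-(m-1)})$ points, which is optimal up to logarithms. Its exact-gradient version, which explores through perturbations of fixed size, needs $\epsilon^{-(n+m-1)/2+o(1)}$ points, as many as blind random search.

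We also determine how fast the stepsize may be reduced. Suppose that each point has $p$ offspring per iteration and the stepsize is halved every $T$ iterations. Linear convergence on the interior of the front then has positive probability if $(1+p)^T>2^n$ and probability zero if $(1+p)^T<2^n$.

## 1 Introduction

Multi-objective optimization deals with problems

$$\min_{x\in\mathbb R^n}\; F(x)=(f_1(x),\dots,f_m(x))^\top$$

whose objectives have different minimizers. A point $x$ dominates $y$ if $F(x)<F(y)$ in every component. The points dominated by no other form the Pareto set $\mathcal P$, and $F(\mathcal P)$ is the Pareto front. A user who wants to see all the trade-offs needs a finite list $\mathcal L$ that represents the whole front. We measure the error of a list by the additive epsilon indicator [19],

$$\varepsilon(\mathcal L)=\max_{z\in\mathcal P}\,\min_{x\in\mathcal L}\,\phi_z(x),\qquad \phi_z(x)=\max_{1\le i\le m}\,\bigl(f_i(x)-f_i(z)\bigr).$$

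### 1.1 Deterministic methods

The multi-gradient method [10] moves against the shortest vector in the convex hull of the gradients and produces one Pareto stationary point. For strongly convex objectives, the whole front can be obtained by solving weighted-sum problems over a grid of weights (see [3] for a path-following version).

Other methods avoid weights and update a list of nondominated points. Direct multisearch [7] drives a criticality measure below $\epsilon$ in $\mathcal O(\epsilon^{-2m})$ iterations [6]. For front descent methods [5], Lapucci, Mansueto, and Pucci [12] proved that all points of the list approach stationarity, with a worst-case bound. These results allow nonconvex objectives, but they concern stationarity and do not bound $\varepsilon(\mathcal L)$. A list of stationary points can miss most of the front.

### 1.2 Stochastic methods

Liu and Vicente [13] analyzed the stochastic multi-gradient (SMG) method of [14]. They observed that its direction is biased and controlled the bias through growing batches. With a fixed batch size SMG can fail to converge, and corrected directions have been proposed [9, 18]. Recent rates for the uncorrected method again use growing batches [4]. All of this theory concerns a single iterate.

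To compute a whole front, Liu and Vicente introduced PF-SMG, together with an exact-gradient version, PF-MG, as a benchmark. They compared the two numerically and noticed that the stochastic version sometimes collects nondominated points faster. We are not aware of a convergence analysis of either list.

PF-SMG also resembles an evolutionary algorithm. That literature contains convergence to the Pareto set under a special stepsize rule [15], convergence of archives when every open set is eventually sampled [16], and lower bounds for comparison-based methods [17].

Without its dominance test, PF-SMG with halved stepsizes is a branching random walk with exponentially decreasing steps. Benjamini, Gurel-Gurevich, and Solomyak [1] studied such walks on the line, with discrete steps and no selection. In Section 6 we borrow their scheme, which goes back to [2], of keeping many particles in every cell at every scale.

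### 1.3 Contributions of this paper

We ask how fast PF-SMG fills the front, and whether exact gradients would make it faster. There are three main results.

1. **PF-SMG is optimal up to logarithms.** With a suitable halving period it reaches error $\epsilon$ in $\mathcal O(\log^2(1/\epsilon))$ iterations, generating $\tilde{\mathcal O}(\epsilon^{-(m-1)})$ points (Theorem 4.2). Any list with this error has at least a constant times $\epsilon^{-(m-1)}$ points. No condition on the bias is needed.
2. **PF-MG is polynomially slower.** For all stepsizes up to $1/(2L)$, with $L$ the Lipschitz constant of the gradients, and every rule for choosing which points to perturb, it needs $\epsilon^{-(n+m-1)/2+o(1)}$ points (Theorem 5.1). For two objectives the comparison is $\epsilon^{-1}$ against $\epsilon^{-(n+1)/2}$. The gap holds on every problem in our class.
3. **A fixed halving period has a sharp threshold** at $(1+p)^T=2^n$ (Theorem 6.1 and Corollary 6.1). The threshold does not depend on the objectives, their number, the noise level, or the number of inner steps.

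To our knowledge, these are the first rates of convergence to the entire front for a gradient method that updates a nondominated list. The weighted-sum grid also attains the exponent $m-1$, so the novelty lies in the analysis of the list.

As in [13], dominance is tested with exact values of $F$. We use the noise only as a means of exploration, and our constants depend on $n$ and on the noise covariance. The lower bound concerns perturbations of fixed size. Shrinking them with the stepsize would imitate the noise, and that variant is not covered.

### 1.4 Organization of this paper

Section 2 states the algorithms and assumptions, and Section 3 collects geometric and probabilistic estimates. Sections 4, 5, and 6 prove the three results in order. Section 7 concludes, and one proof is deferred to Appendix A.

## 2 The Pareto-front algorithms

Norms are Euclidean (Frobenius for matrices), $B(x,t)$ is a closed ball, and $\mathbf 1$ is the vector of ones. We write $J(x)\in\mathbb R^{m\times n}$ for the Jacobian of $F$ and $\Delta^m$ for the unit simplex. The following assumptions hold throughout.

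**Assumption 2.1 (Smoothness and strong convexity).** We have $2\le m\le n$, and each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient.

Let $x(\lambda)$ minimize $\lambda^\top F$. Then $\mathcal P=\{x(\lambda):\lambda\in\Delta^m\}$. The interior of $\mathcal P$ is exhausted by the sets

$$\mathcal P_\theta=\{x(\lambda):\lambda\in\Delta^m,\ \lambda\ge\theta\mathbf 1\},\qquad 0<\theta<1/m.$$

Since $\lambda^\top J(x(\lambda))=0$, the Jacobian has rank at most $m-1$ on $\mathcal P$. We impose the usual nondegeneracy condition (see [11]).

**Assumption 2.2 (Nondegeneracy).** The matrix $J(z)$ has rank $m-1$ for all $z\in\mathcal P$.

We write $d=n-m+1$ for the codimension of $\mathcal P$. Our noise model is Gaussian, as in [13, Section 5.3].

**Assumption 2.3 (Gaussian noise).** The stochastic gradients sampled at $x$ are the rows of $G=J(x)+W$. The matrix $W$ is centered Gaussian with a fixed nonsingular covariance and is drawn independently at each step.

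Let $g(G)$ be the shortest vector in the convex hull of the rows of $G$. An SMG step replaces $x$ by $x-\alpha g(G)$. A *run* consists of $q$ such steps, and its endpoint is an *offspring* of its starting point.

> **Algorithm 1 (PF-SMG [13]).** Choose a finite nonempty list $\mathcal L_0$, integers $p,q\ge1$, a number $\tau>0$, and stepsizes $\alpha_k\in(0,1]$. For $k=0,1,\dots$:
>
> 1. Select $r_k\ge0$ centers in $\mathcal L_k$, repetitions allowed, by any rule based on the past. For each center $x$, draw a perturbed point from $\mathcal N(x,\tau^2I_n)$.
> 2. From each point of $\mathcal L_k$ and each perturbed point, make $p$ independent runs with stepsize $\alpha_k$.
> 3. Let $\mathcal L_{k+1}$ be the set of nondominated points among $\mathcal L_k$, the perturbed points, and the offspring.

The law of the perturbations is left open in [13], and we take it to be Gaussian. The implementation there perturbs only the points next to the $m$ largest holes. Accordingly, for PF-SMG we assume $r_k\le r$ for a constant $r\ge0$. PF-MG is the same algorithm with $W=0$ and $p=1$, and for it we put no bound on $r_k$.

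The *halving schedule* with period $T\in\mathbb N$ is

$$\alpha_k=\alpha_0\,2^{-\lfloor k/T\rfloor}.\tag{1}$$

The experiments in [13] use $p=q=2$ and $T=200$.

Put $e_k(z)=\min_{x\in\mathcal L_k}\phi_z(x)$ and $\varepsilon_k=\varepsilon(\mathcal L_k)$. Once a point $y$ has been generated, every later list contains a point $x$ with $F(x)\le F(y)$. Hence $e_k(z)$ is nonincreasing in $k$. The functions $e_k$ also have a common Lipschitz constant on $\mathcal P$.

Fix a ball $\Omega_0$ that contains $\mathcal L_0$ and has $\mathcal P$ in its interior. By coercivity, there is a ball $\Omega\supset\Omega_0$ such that each point outside $\Omega$ is dominated by all points of $\Omega_0$. All lists therefore lie in $\Omega$.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $F$, the noise covariance, $p,q,r,\tau$, and $\Omega_0$.

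## 3 Geometry of the Pareto set and the law of a run

### 3.1 Geometry

For $z=x(\lambda)$ and all $x,v\in\mathbb R^n$, Assumption 2.1 gives

$$\tfrac\mu2\|x-z\|^2\le\lambda^\top(F(x)-F(z))\le\tfrac L2\|x-z\|^2,\tag{2}$$

$$J(z)v\le F(z+v)-F(z)\le J(z)v+\tfrac L2\|v\|^2\mathbf 1.\tag{3}$$

In particular, $\phi_z(x)\ge\frac\mu2\|x-z\|^2$. The $m-1$ nonzero singular values of $J(z)$ are bounded above and below on the compact set $\mathcal P$. Thus, for $0<u\le s$,

$$c\,s^du^{m-1}\le\operatorname{vol}\{v:\|v\|\le s,\ \|J(z)v\|\le u\}\le C\,s^du^{m-1}.\tag{4}$$

The upper bound remains true if $J(z)v$ is shifted by a fixed vector.

**Lemma 3.1.**

(a) *For each $x$ there is $z\in\mathcal P$ with $F(z)\le F(x)-\frac\mu2\operatorname{dist}(x,\mathcal P)^2\,\mathbf 1$.*

(b) *The map $\lambda\mapsto x(\lambda)$ is bi-Lipschitz. For $s\le1$, the sets $\mathcal P$ and $\mathcal P_\theta$ have $s$-nets of at most $Cs^{1-m}$ points. For all $x$ and all $s,t>0$,*

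$$\operatorname{vol}\{y\in B(x,t):\operatorname{dist}(y,\mathcal P)\le s\}\le Ct^{m-1}s^d.$$

(c) *For each $x$, the set $\{z\in\mathcal P_\theta:\phi_z(x)\le\epsilon\}$ has diameter at most $C\epsilon/\theta$. A list with error at most $\epsilon$ has at least $c\,\epsilon^{1-m}$ points.*

**Proof.** (a) Let $z$ minimize $\max_i(f_i(\cdot)-f_i(x))$. The optimality condition says that $z=x(\lambda)$ for some $\lambda$ supported on the active indices. The minimum value is then $\lambda^\top(F(z)-F(x))$, and (2) applies.

(b) Let $z=x(\lambda)$ and $z'=x(\lambda')$. The gradient of $\lambda'^\top F$ at $z$ is $J(z)^\top(\lambda'-\lambda)$, so

$$\mu\|z-z'\|\le\|J(z)^\top(\lambda'-\lambda)\|\le L\|z-z'\|.$$

The kernel of $J(z)^\top$ is spanned by $\lambda$ and meets $\mathbf 1^\perp$ only at zero. By compactness, the middle term is comparable to $\|\lambda-\lambda'\|$.

It follows that, for $s\le t$, the part of $\mathcal P$ in a ball of radius $2t$ is covered by $C(t/s)^{m-1}$ balls of radius $s$. This gives the nets and the volume bound. For $s>t$ the volume bound is trivial.

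(c) If $z=x(\lambda)$ is in the set, then $F(x)-F(z)\le\epsilon\mathbf 1$ and $\lambda^\top(F(x)-F(z))\ge0$. Hence $\|F(x)-F(z)\|_\infty\le\epsilon/\theta$. For two such points, (2) and (b) give

$$\mu\|z-z'\|^2\le(\lambda-\lambda')^\top(F(z')-F(z))\le C\|z-z'\|\,\epsilon/\theta.$$

Finally, by (b), at least $c\epsilon^{1-m}$ sets of diameter $C\epsilon$ are needed to cover $\mathcal P_{1/(2m)}$. ∎

For $k\ge1$, part (a) shows that a list point with $\frac\mu2\operatorname{dist}(x,\mathcal P)^2>\varepsilon_k$ would be dominated by another list point. Together with (2), this bounds the Hausdorff distance:

$$d_H(\mathcal L_k,\mathcal P)\le\sqrt{2\varepsilon_k/\mu},\qquad k\ge1.\tag{5}$$

The next lemma says how many random points suffice to dominate everything at distance $s$ from $\mathcal P$.

**Lemma 3.2.** *Let $0<s\le1$, and let $E\subset\Omega$ be at distance at least $s$ from $\mathcal P$. Suppose that each of the random points $y_1,\dots,y_N$ has, given the earlier ones, a density at least $\nu$ on the $s$-neighborhood of $E$. Then every point of $E$ is dominated by some $y_j$, except with probability at most*

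$$Cs^{-2n}\exp(-cN\nu s^{n+m-1}).$$

**Proof.** Fix $y\in E$ and let $g=g(J(y))$. This vector is the gradient at $y$ of some $\lambda^\top F$, so $\|g\|\ge\mu s$. It also satisfies $\nabla f_i(y)^\top g\ge\|g\|^2$ for all $i$. Put $t=\mu s/(4L)$ and consider the points $y'=y-tg/\|g\|+v$ with

$$\|v\|\le t/4,\qquad|(\nabla f_i(y)-g)^\top v|\le\mu st/4\quad\text{for all } i.$$

They lie in $B(y,s)$ and satisfy

$$f_i(y')-f_i(y)\le-\tfrac34t\|g\|+\tfrac14\mu st+Lt^2\le-\tfrac14\mu st.$$

The vectors $\nabla f_i(y)-g$ are bounded and span a space of dimension at most $m-1$. The points $y'$ therefore fill a volume of at least $cs^ds^{2(m-1)}=cs^{n+m-1}$.

All the $y_j$ miss this set with probability at most $\exp(-cN\nu s^{n+m-1})$. A point that hits it dominates all of $B(y,cs^2)$. A union bound over a $cs^2$-net of $E$ finishes the proof. ∎

### 3.2 The law of a run

Write an offspring of $x$ as $x+\alpha V$, where $V=-\sum_{t=1}^qg(G_t)$ and $G_1,\dots,G_q$ are the matrices sampled during the run. The vector $V$ is also defined for $\alpha=0$, in which case all the matrices are sampled at $x$.

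**Lemma 3.3.** *The vector $V$ has a density $\pi_{x,\alpha}$. Uniformly for $x$ in a bounded set and $0\le\alpha\le1$,*

$$c\,e^{-C\|v\|^2}\le\pi_{x,\alpha}(v)\le C\|v\|^{1-m}e^{-c\|v\|^2}.\tag{6}$$

*Moreover, for $\alpha>0$, $u\ge0$, and $\eta>0$, the offspring $y$ satisfies*

$$\mathbb P(\|y-x\|\ge u\alpha)\le Ce^{-cu^2},\qquad\mathbb P\bigl(\|y-x\|\ge u\alpha,\ \operatorname{dist}(y,\mathcal P)\le\eta\alpha\bigr)\le C\eta^{d/2}e^{-cu^2}.\tag{7}$$

**Proof.** Let $W_t$ be the noise in $G_t$. Since $\|g(G)\|\le\|G\|$ and $J$ is Lipschitz, induction on the steps gives, for every $x\in\mathbb R^n$,

$$\sum_t\|G_t\|\le C\Bigl(1+\|x\|+\sum_t\|W_t\|\Bigr).\tag{8}$$

The same inequality holds with $G$ and $W$ exchanged. The joint density of the $G_t$ is the product of the Gaussian densities evaluated at the $W_t$. For bounded $x$, it therefore lies between $c\exp(-C\sum_t\|G_t\|^2)$ and $C\exp(-c\sum_t\|G_t\|^2)$. As $g$ is homogeneous, it suffices to prove (6) when the $G_t$ are independent with standard Gaussian rows.

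Let $g_1,\dots,g_m$ be the rows of one such matrix $G$. Given $g_1=v$, we have $g(G)=v$ whenever $g_i^\top v\ge\|v\|^2$ for all $i\ge2$. This event has probability at least $ce^{-C\|v\|^2}$, which proves the lower bound for $q=1$.

For the upper bound, note that $g(G)$ is the projection of the origin onto the affine hull of some of the rows. Fix $j$ rows. Their mean has law $\mathcal N(0,I_n/j)$ and is independent of their differences. The projection is thus rotation invariant, and its norm has the law of $\chi_{n-j+1}/\sqrt j$. Its density is $C\|v\|^{1-j}e^{-j\|v\|^2/2}$. Summing over subsets of rows proves the upper bound for $q=1$.

Both bounds are preserved by $q$-fold convolution. For the upper one, some summand has norm at least $\|v\|/q$, and the bounding function is integrable and radially decreasing.

The first bound in (7) follows at once. For the second, Lemma 3.1(b) shows that the relevant vectors $v$ with $\|v\|\le t$ have volume at most

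$$C\min\{t^n,t^{m-1}\eta^d\}\le Ct^{m-1}(t\eta)^{d/2}.$$

Integrate (6) over the dyadic shells $t/2<\|v\|\le t$ with $t\ge u$. ∎

## 4 Convergence rates for the stochastic algorithm

We begin with a qualitative result. It covers the stepsizes of order $1/k$ and $1/\sqrt k$ used in the single-point theory of [13].

**Theorem 4.1 (convergence to the entire front).** *If $\sum_k\alpha_k=\infty$, then PF-SMG satisfies $\varepsilon_k\to0$ and $d_H(\mathcal L_k,\mathcal P)\to0$ almost surely.*

**Proof.** Fix $z\in\mathcal P$, $\epsilon>0$, and a ball $U$ around $z$ on which $\phi_z\le\epsilon/2$. Suppose that $e_k(z)=\phi_z(x)\ge\epsilon$ with $x\in\mathcal L_k$. By (6), a run from $x$ has $x+V\in U$ with probability at least some $c_\epsilon>0$. In that case convexity gives $\phi_z(x+\alpha_kV)\le e_k(z)-\alpha_k\epsilon/2$. Hence

$$e_0(z)\ge\tfrac12c_\epsilon\,\epsilon\sum_k\alpha_k\,\mathbb P(e_k(z)\ge\epsilon).$$

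By monotonicity, $e_k(z)\to0$ almost surely. Apply this to a countable dense set of $z$, and use the common Lipschitz constant and (5). ∎

A rate requires cooperation between list points. In the interior, an offspring of a point near $z$ lands in $\{\phi_z\le\alpha^2\}$ with probability that vanishes as $\alpha\to0$. The shape of this target also changes near the faces of $\mathcal P$. The next lemma handles both difficulties: wherever the target is thin, an accurate list must contain proportionally many points that can hit it.

**Lemma 4.1.** *For each $A\ge1$ there is $c_A>0$ with the following property. If $\varepsilon_k\le A\alpha_k^2$ and $z\in\mathcal P$, then $e_{k+1}(z)\le\alpha_k^2/8$ with conditional probability at least $c_A$.*

**Proof.** Let constants depend on $A$, write $\alpha=\alpha_k$, and put

$$K=\{v:\|v\|\le1,\ J(z)v\le\alpha\mathbf 1\}.$$

Let $\|u\|\le1$. By Lemma 3.1(a) and the hypothesis, some list point $z+\alpha w$ satisfies

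$$F(z+\alpha w)\le F(z+\alpha u)+A\alpha^2\mathbf 1.$$

From (2) we obtain $\frac\mu2\|w\|^2\le\frac L2+A$. From (3) we obtain $J(z)(w-u)\le(\frac L2+A)\alpha\mathbf 1$. Thus $\|w\|\le R$ and $u\in w-RK$ for a constant $R$.

If $N$ list points lie in $B(z,R\alpha)$, we have shown that $N$ translates of $-RK$ cover the unit ball. Consequently,

$$N\operatorname{vol}(K)\ge c.$$

By (3), $\phi_z\le\alpha^2/8$ on $z+c'\alpha K$ for a small constant $c'$. By (6), an offspring of any of the $N$ points lands in this set with probability at least $c\operatorname{vol}(K)$. The runs are independent, so all of them miss with probability at most $\exp(-cN\operatorname{vol}K)\le e^{-c}$. ∎

To bound the work we must bound the size of the list, which could a priori grow by a factor $1+p$ at every iteration. We show that an overcrowded region thins itself out in one iteration. A *$k$-cube* is a cell of the grid $\alpha_k\mathbb Z^n$. Under (1), these grids are nested.

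**Lemma 4.2.** *Use the schedule (1), and suppose that no $0$-cube contains more than $H\alpha_0^{1-m}$ points of $\mathcal L_0$. Let $0<\delta<1$ and $\Lambda_k=k+2+\log(1/(\alpha_0\delta))$. With probability at least $1-\delta$, for all $k$, no $k$-cube contains more than*

$$h_k=C_*\Lambda_k^{8m}\alpha_k^{1-m}$$

*points of $\mathcal L_k$. The constant $C_*$ may depend on $H$, but not on $T$, $\alpha_0$, or $\delta$.*

**Proof.** Put $\eta_k=\eta_0(k+1)^{-4/d}$ and $s_k=\eta_k\alpha_k$. We choose $\eta_0\le1$ small, $R$ large, and then $C_*$ large. Assume that the bound holds at time $k$. For each $k$-cube $Q$ meeting $\Omega$, consider three statements about the offspring of $\mathcal L_k$.

1. At most $h_k/(8(k+1)^2)$ of them lie in $Q$ and within $s_k$ of $\mathcal P$.
2. At most $h_k/4$ of them lie in $Q$ and have a parent farther than $R\alpha_k$ from $Q$.
3. If $Q$ is *crowded*, meaning that at least $h_k/(4+4p)$ list points lie within $R\alpha_k$ of it, then the offspring dominate all points of $Q\cap\Omega$ at distance at least $s_k$ from $\mathcal P$.

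Sum (7) over the parents, one cube at a time. The expected counts in statements 1 and 2 are at most $C\eta_0^{d/2}h_k/(k+1)^2$ and $Ce^{-cR^2}h_k$. Fix $\eta_0$ and $R$ so that these are at most half of the stated bounds. By Chernoff's inequality, each statement fails with probability at most $\exp(-ch_k/(k+1)^2)$.

For statement 3, apply Lemma 3.2 with $N\ge ch_k$, $\nu=c\alpha_k^{-n}$, and $s=s_k$. Since $(n+m-1)/d\le2m-1$,

$$N\nu s_k^{n+m-1}\ge cC_*\Lambda_k^{8m}(k+1)^{-4(2m-1)}\ge cC_*\Lambda_k.$$

Both $s_k^{-2n}$ and the number of cubes are at most $e^{C\Lambda_k}$. For large $C_*$, the three statements thus hold for all $Q$ except with conditional probability $e^{-\Lambda_k}$. These probabilities sum to at most $\delta$.

It remains to show that the statements at times $0,\dots,k$ imply $|\mathcal L_{k+1}\cap Q|\le h_k$. The initial points in $Q$, together with all perturbed points so far and the offspring they had in the iteration when they were drawn, number at most

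$$H\alpha_0^{1-m}+r(1+p)(k+1)\le h_k/4.$$

Suppose that $Q$ is not crowded. The nearby list points and their offspring then contribute at most $h_k/4$. By statement 2, so do the offspring of the remaining list points.

Suppose that $Q$ is crowded. By statement 3, every survivor in $Q$ is within $s_k$ of $\mathcal P$. If it is an offspring of $\mathcal L_j$ with $j\le k$, it was counted in statement 1 for the $j$-cube containing $Q$, because $s_k\le s_j$. Such points number at most $\sum_{j\le k}h_j/(8(j+1)^2)\le h_k/4$.

Each $(k+1)$-cube lies in a $k$-cube and $h_k\le h_{k+1}$, so the induction is complete. ∎

**Theorem 4.2 (near-optimal complexity for the entire front).** *Fix $\mathcal L_0$ and $\alpha_0$, on which the constants may depend. There is $C_1$ such that the following holds. Let $\epsilon,\delta\in(0,\frac12)$, put $\Lambda=\log(1/(\epsilon\delta))$, and use (1) with $T=\lceil C_1\Lambda\rceil$. With probability at least $1-\delta$, PF-SMG reaches $\varepsilon_k\le\epsilon$ within $C\Lambda^2$ iterations. Up to that time it uses at most*

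$$C\,\epsilon^{-(m-1)}\Lambda^{16m+2}$$

*stochastic gradients and evaluations of $F$.*

**Proof.** Let $A=\max\{1,\varepsilon_0/\alpha_0^2\}$. Consider a period of $T$ iterations with stepsize $\alpha$ that starts with error at most $A\alpha^2$. By monotonicity, Lemma 4.1 applies at each of its iterations.

Take a $c\alpha^2$-net of $\mathcal P$. Except with probability $C\alpha^{-2(m-1)}e^{-c_AT}$, the period ends with error at most $\alpha^2/8$ at every point of the net. The error on $\mathcal P$ is then at most $(\alpha/2)^2$, and the argument repeats in the next period.

Let $j\ge1$ be the least integer with $\alpha_{jT}^2\le\epsilon$. Then $j\le C\Lambda$, and $\alpha_k^2\ge c\epsilon$ for $k\le jT$. The total failure probability is at most $C\epsilon^{1-m}e^{-c_AT}$, which is at most $\delta/2$ for large $C_1$. Otherwise $\varepsilon_{jT}\le\epsilon$, and $\varepsilon_k\le A\alpha_k^2$ for all $k\le jT$.

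In that case, (5) and Lemma 3.1(b) show that $\mathcal L_k$ meets at most $C\alpha_k^{1-m}$ $k$-cubes. Lemma 4.2, with $\delta/2$ in place of $\delta$, gives

$$|\mathcal L_k|\le C\alpha_k^{-2(m-1)}\Lambda_k^{8m}\le C\epsilon^{1-m}\Lambda^{16m}.$$

Iteration $k$ uses at most $C|\mathcal L_k|$ gradients and evaluations. Summing over $k<jT$ completes the proof. ∎

By Lemma 3.1(c), the work is within a polylogarithmic factor of the size of the smallest admissible output.

## 5 A lower bound for the deterministic algorithm

With exact gradients an offspring replaces its parent, so the list grows only through perturbations. A perturbed point has just $q$ steps in which to become competitive, and these gain only a constant factor. The resulting count resembles the count of nondominated points in a random sample [8].

**Theorem 5.1 (PF-MG has the rate of random search).** *Run PF-MG with any stepsizes $0<\alpha_k\le1/(2L)$ and any rule in Step 1. For $N\ge2$, the probability that it reaches error at most $\epsilon$ having drawn at most $N$ perturbed points is at most*

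$$C\,\epsilon^{m-1}N^{2(m-1)/(n+m-1)}\log N,$$

*where $C$ may depend on $|\mathcal L_0|$. In particular, success with probability $1/2$ requires $N\ge\epsilon^{-(n+m-1)/2+o(1)}$.*

**Proof.** Let $g=g(J(x))$. An exact step decreases every objective by at least $\alpha\|g\|^2/2$, so an offspring either equals or dominates its parent. Call a perturbed point *accepted* if its offspring enters the list. Then $|\mathcal L_k|$ is at most $|\mathcal L_0|$ plus the number of points accepted so far.

Moreover, $\|g\|\le\|J(x)^\top\lambda\|\le L\|x-x(\lambda)\|$ for every $\lambda\in\Delta^m$. Hence $\|g\|\le L\operatorname{dist}(x,\mathcal P)$, and a run divides the distance to $\mathcal P$ by at most $2^q$.

Let $y_1,y_2,\dots$ be the perturbed points in order of generation, continued by dummy draws if there are finitely many. Their centers lie in $\Omega$. Their conditional densities are therefore bounded above, and bounded below on the unit neighborhood of $\Omega$. For a large constant $C_2$, put

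$$s_j=(C_2\log j/j)^{1/(n+m-1)}.$$

By Lemma 3.2, for large $j$ and except with probability $1/j$, the points $y_1,\dots,y_j$ dominate every point of $\Omega$ at distance at least $s_j$ from $\mathcal P$. On that event, $y_j$ can be accepted only if $\operatorname{dist}(y_j,\mathcal P)\le2^qs_j$. Lemma 3.1(b) now gives

$$\mathbb P(y_j\text{ is accepted})\le1/j+Cs_j^d.$$

Since $1-d/(n+m-1)=2(m-1)/(n+m-1)$, the expected number of accepted points among the first $N$ is at most $CN^{2(m-1)/(n+m-1)}\log N$. The result follows from Lemma 3.1(c) and Markov's inequality. ∎

The exponent is sharp. By (3) and (4), the set $\{\phi_z\le\epsilon/2\}$ has volume at least $c\epsilon^{(n+m-1)/2}$. A union bound over a $c\epsilon$-net of $\mathcal P$ shows that $C\epsilon^{-(n+m-1)/2}\log(1/\epsilon)$ perturbed points reach error $\epsilon$ with high probability, even if no gradient step is taken.

## 6 A sharp threshold for the halving period

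In Theorem 4.2 the period grows with the required accuracy. We now keep it fixed, as is done in practice, and put

$$\kappa=T\log_2(1+p).$$

In one period the population can grow by a factor $2^\kappa$, while the number of cubes in a given volume grows by $2^n$. One might hope that descent and selection confine the list to $\mathcal P$, so that $\kappa>m-1$ would suffice. The next theorem shows that the ambient dimension decides.

**Theorem 6.1 (threshold for linear convergence).** *Run PF-SMG with the schedule (1).*

(a) *Let $\kappa<n$ and $z\in\mathcal P\setminus\mathcal L_0$. Almost surely, $\liminf_kk^{4/n}e_k(z)>0$. If $r=0$, then $\lim_ke_k(z)>0$ almost surely.*

(b) *Let $\kappa>n$, $0<\beta<\min\{\kappa-n,\,m-1\}$, and $0<\theta<1/m$. Suppose that $\mathcal L_0$ has at least $\log^2(1/\alpha_0)$ points in each ball $B(z,\alpha_0)$ with $z\in\mathcal P_\theta$, and at most $\alpha_0^{1-m}$ points in each $0$-cube. With probability at least $1-C\alpha_0$,*

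$$\max_{z\in\mathcal P_\theta}e_k(z)\le C\alpha_k\,(\alpha_k/\alpha_0)^{\beta/(m-1)}\qquad\text{for all }k\ge1.$$

From here on, constants may depend on $T,\beta,\theta$, but not on $\alpha_0$. For small $\alpha_0$, a grid of mesh $\alpha_0/\log^2(1/\alpha_0)$ in $\Omega_0$ satisfies the hypothesis of (b). Arbitrary initial lists are treated in Corollary 6.1.

Both parts compare the algorithm with unpruned trees. The *tree* of a root $x$ from time $j$ starts with the single member $x$. At each iteration $i\ge j$, every member stays and has $p$ offspring with stepsize $\alpha_i$. At time $k$ there are $(1+p)^{k-j}$ members. Given $\mathcal L_j$, we may draw the trees of its points independently and let the algorithm read its runs from them. The perturbed points and their descendants are drawn separately.

### 6.1 The subcritical case

**Proof of Theorem 6.1(a).** Call a run at iteration $k$ *tame* if its $q$ matrices have norm at most $k+1$. There are $\mathcal O((1+p)^k)$ runs at iteration $k$. Each starts in $\Omega$ or at a Gaussian perturbation of a point of $\Omega$, so by (8) it fails to be tame with probability at most $Ce^{-ck^2}$. By the Borel–Cantelli lemma, all runs of the algorithm are eventually tame.

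A chain of tame runs from time $k$ on moves a point by at most

$$t_k=q\sum_{i\ge k}(i+1)\alpha_i\le C(k+1)2^{-k/T}.$$

In the tree of $x$ from time $j$, call a member tame if it is joined to the root by tame runs. Let $u_{j,k}(x)$ be the expected number of tame members in $B(z,t_k)$ at time $k$. This function vanishes outside $B(z,t_j)$.

A tame run at iteration $j$ that starts in $B(z,t_j)$ stays in $B(z,2t_j)$. On such runs, the joint density of the matrices is at most $e^{C(j+1)t_j}$ times the density obtained by sampling them all at $z$. Hence

$$u_{j,k}(x)\le u_{j+1,k}(x)+p\,e^{C(j+1)t_j}\int u_{j+1,k}(x+\alpha_jv)\,\pi_{z,0}(v)\,dv.$$

Integrate in $x$ and iterate. Since $\sum_j(j+1)t_j<\infty$ and $u_{k,k}$ is the indicator of $B(z,t_k)$,

$$\int u_{j,k}(x)\,dx\le C(1+p)^kt_k^n\le C(k+1)^n2^{-(n-\kappa)k/T}.$$

Therefore $\sum_ku_{j,k}(x)<\infty$ for almost every $x$.

Take any $j$ with $t_j<\operatorname{dist}(z,\mathcal L_0)$. Then $u_{j,k}$ vanishes on $\mathcal L_0$, and every other point of $\mathcal L_j$ was drawn from a density. Almost surely, the sum is finite at every point of $\mathcal L_j$. So there is a time $k$ at which their trees have no tame member in $B(z,t_k)$. All tame members of these trees then stay bounded away from $z$ forever. This holds almost surely for all such $j$ at once.

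A perturbed point drawn at iteration $i$ falls in $B(z,2i^{-2/n})$ with probability at most $Ci^{-2}$, so this happens only finitely often. Choose $j$ so large that, for all $i\ge j$, this does not happen, all runs are tame, and $t_i\le i^{-2/n}$.

For $k>j$, a point of $\mathcal L_k$ is either a tame member of a tree rooted in $\mathcal L_j$, or descends from a later perturbed point. In the second case it is at distance at least $k^{-2/n}$ from $z$. Both claims now follow from $\phi_z(x)\ge\frac\mu2\|x-z\|^2$. ∎

### 6.2 The supercritical case

Here the difficulty is the dominance test. It may remove the points whose descendants would have come closest to $z$, and losing even a constant fraction per period would move the threshold. The next lemma, proved in Appendix A, shows that the local population grows at essentially the unpruned rate. Put

$$M_k=(\alpha_0/\alpha_k)^\beta\log^2(1/\alpha_k).$$

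**Lemma 6.1.** *Under the hypotheses of Theorem 6.1(b), there is an integer $\ell\ge1$ such that the following holds for small $\alpha_0$. Let $k$ be a multiple of $T$, let $k'=k+\ell T$, and let $z\in\mathcal P_\theta$. Suppose that $|\mathcal L_k\cap B(z,\alpha_k)|\ge M_k$, and that $\mathcal L_k$ satisfies the bound of Lemma 4.2 with $H=1$ and $\delta=\alpha_0$. Then, except with conditional probability $Ce^{-cM_k}$,*

$$|\mathcal L_{k'}\cap B(z,\alpha_{k'}/2)|\ge M_{k'}.$$

**Proof of Theorem 6.1(b).** We may assume that $\alpha_0$ is small. The bound of Lemma 4.2 holds at all times except with probability $\alpha_0$.

At each multiple $k$ of $\ell T$, apply Lemma 6.1 on an $(\alpha_{k'}/2)$-net of $\mathcal P_\theta$. The failure probability at this stage is at most $C\alpha_k^{1-m}e^{-cM_k}\le\alpha_k$. By induction, except with probability $C\alpha_0$, we have $|\mathcal L_k\cap B(z,\alpha_k)|\ge M_k$ for all these $k$ and all $z\in\mathcal P_\theta$.

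Suppose that this inequality holds at such a time $k$, and put $u=\alpha_k(\alpha_k/\alpha_0)^{\beta/(m-1)}$. Then $\alpha_k^2\le u\le\alpha_k$. By (3), $\phi_z\le Cu$ on the set

$$\{z+v:\|v\|\le\alpha_k,\ \|J(z)v\|\le u\}.$$

By (4) and (6), an offspring of a point of $B(z,\alpha_k)$ hits this set with probability at least $c(\alpha_k/\alpha_0)^\beta$. All of them miss it with probability at most $\exp(-c\log^2(1/\alpha_k))$.

A union bound over a $u$-net gives $\max_{\mathcal P_\theta}e_{k+1}\le Cu$, except with probability $\alpha_k$. Sum these probabilities over the multiples of $\ell T$, and use monotonicity for the times in between. ∎

**Corollary 6.1.** *Let $\mathcal L_0$ and $\alpha_0$ be arbitrary, and let $0<\theta<1/m$. The probability that $\max_{\mathcal P_\theta}e_k$ tends to zero at a geometric rate is positive if $(1+p)^T>2^n$ and zero if $(1+p)^T<2^n$.*

**Proof.** The second claim follows from part (a). For the first, let $k$ be a large multiple of $T$ and write $\alpha=\alpha_k$. Map a grid of mesh $\alpha/\log^3(1/\alpha)$ in $\Delta^m$ to $\mathcal P$, and omit any points of $\mathcal L_0$. This gives $N=\alpha^{1-m-o(1)}$ Pareto points. By (2), they have arbitrarily small disjoint neighborhoods $U_1,\dots,U_N\subset\Omega_0$ such that no point of $U_i$ is dominated by a point of $\mathcal L_0$ or of another $U_j$.

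All generated points have everywhere positive densities. With positive probability, during the first $k$ iterations, each offspring of a list point therefore falls in a vacant $U_i$ as long as one exists, and every other generated point falls outside $\Omega$.

On this event, the number of occupied neighborhoods is multiplied by at least $1+p$ at each iteration after the first, until all are occupied. That happens by time $k$, because $(1+p)^k=(\alpha_0/\alpha)^\kappa$ and $\kappa>m-1$. By Lemma 3.1(b), $\mathcal L_k$ then satisfies the hypotheses of part (b) with initial stepsize $\alpha$. Apply part (b) from time $k$. ∎

If $\kappa\ge n+m-1$, the exponent $1+\beta/(m-1)$ of $\alpha_k$ in part (b) can be taken arbitrarily close to $2$. It can never exceed $2$. Indeed, by (2) and Lemma 3.1(c), an error $\epsilon\le\alpha_k^2$ on $\mathcal P_\theta$ requires $c(\alpha_k/\epsilon)^{m-1}$ list points within $C\alpha_k$ of $x(\mathbf 1/m)$. Lemma 4.2 allows only $\alpha_k^{1-m-o(1)}$.

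For $p=2$ the critical equality $3^T=2^n$ never holds, so Corollary 6.1 decides every case. The choice $p=2$, $T=200$ of [13] is supercritical exactly when $n\le316$.

## 7 Conclusions

The noise that obstructs the convergence of a single SMG iterate is what lets a list of them fill the Pareto front. It makes points branch at the scale of the stepsize, and the dominance test keeps the population within logarithmic factors of the necessary size. With exact gradients the branching disappears, and only the rate of random search remains. This does not conflict with the good performance of PF-MG on the synthetic problems of [13], since all those runs stop before the first halving.

Several questions remain open. For a fixed period we have not treated the boundary of $\mathcal P$, the critical case $\kappa=n$, or the exact rate when $n<\kappa<n+m-1$. It would also be useful to allow finite-sum noise, constraints, and dominance tests based on sampled function values.

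## A Proof of Lemma 6.1

Write $\alpha=\alpha_k$, $\alpha'=2^{-\ell}\alpha$, $M=M_k$, and $M'=M_{k'}$. The integer $\ell$ is fixed in Step 2. Asymptotic notation refers to $\alpha\to0$ with $\ell$ fixed, uniformly in $z$ and the list. We have

$$M\le M'\le2^{\beta\ell+1}M\le\alpha^{-\beta-o(1)}=o(\alpha^{1-m}).$$

All trees are grown from time $k$ to time $k'$ and have $b=2^{\kappa\ell}$ members. Put

$$R=1+4T\sup_{z\in\mathcal P}\int\|v\|\,\pi_{z,0}(v)\,dv,\qquad R'=R\sqrt{L/\mu}.$$

**Step 1: dominance forces alignment.** Let $z=x(\lambda)$, $y\in B(z,t)$, and $F(x)\le F(y)$. By (2), $\|x-z\|\le t\sqrt{L/\mu}$. By (3), $J(z)(x-y)\le\frac L2t^2\mathbf 1$. Since $\lambda^\top J(z)=0$ and $\lambda\ge\theta\mathbf 1$, it follows that $\|J(z)(x-y)\|\le Ct^2$.

Call $x$ and $y$ *aligned* if $\|J(z)(x-y)\|\le D\alpha^2$. For a large constant $D$, we have the following facts.

- **(A1)** A point dominating $y\in B(z,R\alpha)$ lies in $B(z,R'\alpha)$ and is aligned with $y$.
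- **(A2)** If $y,y'\in B(z,R\alpha)$ and some $x$ satisfies both $F(x)\le F(y)$ and $F(x)\le F(y')$, then $y$ and $y'$ are aligned.
- **(A3)** The points of $B(z,R\alpha)$ aligned with a given point have volume at most $C\alpha^{n+m-1}$, by (4).

**Step 2: one tree.** Consider a tree rooted in $B(z,\alpha)$. Call a member *useful* if:

- it lies in $B(z,\alpha'/2)$;
- it is, or descends from, an offspring born at iteration $k$;
- all its ancestors lie in $B(z,R\alpha)$.

The tree involves a bounded number of matrices. When all of them have norm at most $\alpha^{-1/4}$, they are sampled within $C\alpha^{3/4}$ of $z$. Their joint density is then $1+o(1)$ times that of independent matrices sampled at $z$. Up to an error $o(1)$ in total variation, we may therefore take the vectors $V$ of the runs to be independent with density $\pi_{z,0}$.

An offspring born at iteration $k$ has $b/(1+p)$ descendants at time $k'$, including itself. Fix one of them. Since $\sum_{i\ge k}\alpha_i=2T\alpha$, Markov's inequality shows that its ancestral displacements after the first have total length at most $(R-1)\alpha$ with probability at least $1/2$.

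Condition on these displacements. The member is useful if the vector $V$ of the first run falls in a certain ball of radius $2^{-\ell-1}$ inside $B(0,R+1)$. By (6), the expected number of useful members is at least $c_02^{(\kappa-n)\ell}$, where $c_0$ does not depend on $\ell$. As $\beta<\kappa-n$, we can fix $\ell$ so that

$$c_02^{(\kappa-n)\ell}-1\ge8\cdot2^{\beta\ell}.$$

Call the tree *regular* if all its runs have $\|V\|\ge\zeta$ and no two distinct members are aligned. The difference of two members is $\pm\alpha_iV$ plus an independent term, for some run with $\alpha_i\ge\alpha'$. Alignment confines $J(z)V$ to a ball of radius $C\alpha$, which has probability $o(1)$ by (6).

Fix $\zeta>0$ so small that irregularity has probability at most $1/(2b)$ for small $\alpha$. Let $Y$ be the number of useful members if the tree is regular, and zero otherwise. Returning to the true law of the tree, we obtain

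$$0\le Y\le b,\qquad\mathbb E[Y]\ge8\cdot2^{\beta\ell}.\tag{9}$$

**Step 3: many list points nearby.** Fix $\beta'\in(\beta,m-1)$ and put $\rho=\log^{1/4}(1/\alpha)$. Suppose first that $B(z,\rho\alpha)$ contains at least $\alpha^{-\beta'}$ points of $\mathcal L_k$.

Examine one offspring of each in turn. Retain it if it lies in $U=B(z,\sqrt{\mu/L}\,\alpha'/2)$ and is aligned with none of those already retained. While fewer than $M'$ have been retained, (A3) excludes only a volume $o(\alpha^n)$ of $U$. By (6), the next one is thus retained with probability at least $ce^{-C\rho^2}=\alpha^{o(1)}$.

Since $\alpha^{-\beta'+o(1)}\ge2M'$, Chernoff's inequality shows that at least $M'$ are retained, except with probability $e^{-cM}$. For each retained $y$, some $x\in\mathcal L_{k'}$ has $F(x)\le F(y)$. These points $x$ lie in $B(z,\alpha'/2)$ by Step 1, and they are distinct by (A2). This proves the lemma in this case.

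**Step 4: few list points nearby.** Suppose now that $B(z,\rho\alpha)$ contains fewer than $\alpha^{-\beta'}$ list points. Select $\lceil M\rceil$ roots in $\mathcal L_k\cap B(z,\alpha)$, and first reveal the trees of all the other list points.

By (8), applied along each branch, a tree rooted at distance $u\alpha$ from $z$ reaches $B(z,R'\alpha)$ with probability at most $Ce^{-cu^2}$. Each $k$-cube holds at most $C\alpha^{1-m}\log^{8m}(1/\alpha)$ roots. The expected number of trees reaching this ball from outside $B(z,\rho\alpha)$ is therefore at most

$$Ce^{-c\rho^2}\alpha^{1-m}\log^{8m}(1/\alpha)=o(\alpha^{1-m}).$$

The actual number exceeds twice this bound plus $M$ with probability at most $e^{-cM}$. We may thus assume that the unselected trees have $o(\alpha^{1-m})$ members in $B(z,R'\alpha)$. The selected trees have $b\lceil M\rceil=o(\alpha^{1-m})$ members in all.

Call a non-root member of a selected tree *exposed* if it and its parent lie in $B(z,R\alpha)$ and its run has $\|V\|\ge\zeta$. By (6), a given member is exposed and lies in a set $E$ with probability at most $C\alpha^{-n}\operatorname{vol}(E)$. Hence, by (A3), the probability that a tree has an exposed member aligned with one of $o(\alpha^{1-m})$ prescribed points is $o(1)$.

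Call a selected tree *spoiled* by another tree if one of its exposed members is aligned with a member of the other tree that lies in $B(z,R'\alpha)$. Reveal the selected trees in order. Each is spoiled by an unselected or earlier tree with conditional probability $o(1)$. So at most $M/(2b)$ are spoiled in this way, except with probability $e^{-cM}$.

Revealing them in reverse order gives the same bound for spoiling by later trees. Thus at most $M/b$ selected trees are spoiled, except with probability $Ce^{-cM}$.

**Step 5: counting survivors.** By (9) and Hoeffding's inequality, the regular selected trees contain at least $4\cdot2^{\beta\ell}M$ useful members, except with probability $e^{-cM}$. These members and their non-root ancestors are exposed. Discarding the spoiled trees removes at most $M$ useful members. By (A1), no exposed member of a remaining regular tree is dominated by a member of any tree rooted in $\mathcal L_k$.

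The only other points handled by the algorithm between times $k$ and $k'$ are perturbed points and their descendants. There are at most $r\ell Tb$ of them. By (A2), each dominates exposed members of at most one unspoiled tree. Discard these trees as well.

In the regular trees that remain, no exposed member is dominated by any point that the algorithm handles before time $k'$. Each root belongs to $\mathcal L_k$, so its offspring at iteration $k$ are generated. By induction along the branches, every remaining useful member is generated and belongs to $\mathcal L_{k'}$. For small $\alpha$, their number is at least

$$4\cdot2^{\beta\ell}M-M-r\ell Tb^2\ge2^{\beta\ell+1}M\ge M'.$$

This completes the proof. ∎

## References

[1] I. Benjamini, O. Gurel-Gurevich, and B. Solomyak. Branching random walk with exponentially decreasing steps, and stochastically self-similar measures. *Trans. Amer. Math. Soc.*, 361:1625–1643, 2009.

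[2] I. Benjamini and H. Kesten. Percolation of arbitrary words in $\{0,1\}^{\mathbb N}$. *Ann. Probab.*, 23:1024–1060, 1995.

[3] E. H. Bergou, Y. Diouane, and V. Kungurtsev. Complexity iteration analysis for strongly convex multi-objective optimization using a Newton path-following procedure. *Optim. Lett.*, 15, 2021.

[4] L. Chen. Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI. arXiv:2607.18174, 2026.

[5] G. Cocchi, G. Liuzzi, S. Lucidi, and M. Sciandrone. On the convergence of steepest descent methods for multiobjective optimization. *Comput. Optim. Appl.*, 77:1–27, 2020.

[6] A. L. Custódio, Y. Diouane, R. Garmanjani, and E. Riccietti. Worst-case complexity bounds of directional direct-search methods for multiobjective optimization. *J. Optim. Theory Appl.*, 188:73–93, 2021.

[7] A. L. Custódio, J. F. A. Madeira, A. I. F. Vaz, and L. N. Vicente. Direct multisearch for multiobjective optimization. *SIAM J. Optim.*, 21:1109–1140, 2011.

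[8] L. Devroye. Records, the maximal layer, and uniform distributions in monotone sets. *Comput. Math. Appl.*, 25:19–31, 1993.

[9] H. Fernando, H. Shen, M. Liu, S. Chaudhury, K. Murugesan, and T. Chen. Mitigating gradient bias in multi-objective learning: A provably convergent stochastic approach. arXiv:2210.12624, 2022.

[10] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51:479–494, 2000.

[11] N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto. Topology of Pareto sets of strongly convex problems. *SIAM J. Optim.*, 30:2659–2686, 2020.

[12] M. Lapucci, P. Mansueto, and D. Pucci. Effective front-descent algorithms with convergence guarantees. arXiv:2405.08450, 2024.

[13] S. Liu and L. N. Vicente. The stochastic multi-gradient algorithm for multi-objective optimization and its application to supervised machine learning. arXiv:1907.04472, 2019.

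[14] Q. Mercier, F. Poirion, and J.-A. Désidéri. A stochastic multiple gradient descent algorithm. *European J. Oper. Res.*, 271:808–817, 2018.

[15] G. Rudolph. On a multi-objective evolutionary algorithm and its convergence to the Pareto set. In *IEEE International Conference on Evolutionary Computation*, 1998.

[16] O. Schütze, M. Laumanns, C. A. Coello Coello, M. Dellnitz, and E.-G. Talbi. Convergence of stochastic search algorithms to finite size Pareto set approximations. *J. Global Optim.*, 41:559–577, 2008.

[17] O. Teytaud. Comparison-based complexity of multiobjective optimization. In *Genetic and Evolutionary Computation Conference*, 2011.

[18] S. Zhou, W. Zhang, J. Jiang, W. Zhong, J. Gu, and W. Zhu. On the convergence of stochastic multi-objective gradient manipulation and beyond. In *Advances in Neural Information Processing Systems*, 2022.

[19] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca, and V. Grunert da Fonseca. Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Trans. Evol. Comput.*, 7:117–132, 2003.
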